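# Approximate Byzantine Consensus in Known Directed Networks: Optimal Resilience at Quasi-polynomial Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study approximate consensus among $n$ agents in a directed network, at most $f$ of which are Byzantine. Multi-hop relaying solves this problem under a tight graph condition. However, the published algorithms for this condition relay over all paths or examine all possible fault sets, so their cost is exponential. We show that this cost can be avoided when the agents know the topology. On every graph satisfying the tight condition, we give a deterministic algorithm that halves the consensus error with $(f+1)^{O(\log (f+1))}n^{O(1)}$ communication and computation. If $f$ is any fixed fraction below the resilience of the graph, the cost is polynomial, using relay tables drawn at random once in advance. The results hold for synchronous networks. They also hold, after a transient, under bounded delays with an unknown bound, provided that agents can count time steps. No signatures are used. The main tools are a Menger-type theorem for two destinations and a relay method in which the receiver adaptively chooses the paths that it hears.

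## 1 Introduction

In approximate Byzantine consensus, normal agents must approach a common value within the range of their initial states, while adversarial agents behave arbitrarily (Dolev et al., 1986). In directed networks, the standard tools are the mean subsequence reduced (MSR) algorithms (Vaidya et al., 2012; LeBlanc et al., 2013). They are cheap, but they require more of the graph than the problem itself does.

Multi-hop relaying closes this gap. Su and Vaidya (2017) obtained a graph condition for each relay range $l$. Yuan and Ishii (2024) expressed such conditions as *strict robustness with $l$ hops* and analyzed the multi-hop weighted MSR (MW-MSR) algorithm under delays. For $l=n-1$, these conditions become that of Tseng and Vaidya (2015), which is necessary for any deterministic algorithm. Sakavalas et al. (2020) proved that it suffices even with unbounded delays.

Yuan and Ishii present the relay range as a way to trade resilience against communication and computation. The resilient end of this trade-off is very expensive. The required range can be linear in $n$ (Su and Vaidya, 2017), the number of paths can be exponential in the range, and each update involves minimum hitting set problems on these paths. Treating the candidate fault sets one by one also costs at least $\binom nf$. Even with signatures, the recent synchronous algorithm of Vaidya and Tseng (2026) enumerates the fault sets, and they ask for efficient algorithms in directed graphs. This raises the question of whether exponential cost is the price of optimal resilience.

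**Table 1.** Algorithms for all directed graphs satisfying the tight condition, with known topology and at most $f$ Byzantine nodes.

| Work | Consensus | Timing | Cost |
|---|---|---|---|
| Tseng and Vaidya (2015) | exact | synchronous | all fault sets and node partitions |
| Su and Vaidya (2017), $l=n-1$ | approximate | synchronous | all paths |
| Sakavalas et al. (2020) | approximate | unbounded delays | all paths and all fault sets |
| Yuan and Ishii (2024), $l=n-1$ | approximate | unknown delay bound | all paths |
| This work, Theorem 1(a) | approximate | unknown delay bound, step counters | $(f+1)^{O(\log(f+1))}n^{O(1)}$ per halving, after a transient |

The contributions of this paper are as follows. First, we answer the question negatively for networks of known topology. On every graph on which the problem is solvable, our deterministic algorithm has a cost that is quasi-polynomial in $f$ and polynomial in $n$, with an exponent independent of $f$. This includes the construction of its relay tables.

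Second, an arbitrarily small constant margin makes the cost polynomial. If the graph can tolerate $g$ Byzantine nodes and $f\le 0.99g$, say, then randomly drawn tables of polynomial size work, with high probability, against all adversaries at once. Whether polynomial cost is possible for every $f$ with no margin remains open.

The difficulty is specific to directed graphs. In an undirected graph, the tight condition gives $2f+1$ disjoint paths between any two nodes, so a complete network can be emulated (Dolev, 1982). In a directed graph, reliable communication across a cut may be impossible in both directions (Tseng and Vaidya, 2015). We proceed in two steps.

1. A node whose messages reach everyone, even mixed with forgeries, can ask for the paths that it needs. Polynomially many adaptive requests replace flooding. We call such a node a *speaker*.
2. The other nodes are served by fixed paths. We choose these paths so that a source is useless only if the adversary spends a fault on it. The choice must ensure that no fault both corrupts one path and disables the source of another. This is achieved by a theorem on disjoint forks (Lemma 3) and a recursive partition of the graph.

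The rest of this paper is organized as follows. Section 2 gives the problem setting, and Section 3 develops the graph properties. Section 4 constructs the relay tables. Sections 5 and 6 treat synchronous and asynchronous networks, respectively. Section 7 concludes the paper.

## 2 Preliminaries and Problem Setting

### 2.1 Network Model

Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and no loops. An edge $(u,v)$ lets $u$ send messages to $v$, and $v$ knows on which edge a message arrives. For $S\subseteq V$, let $\partial S$ be the set of nodes outside $S$ that have an edge into $S$. For a vector $w$ indexed by $V$, write $w(S)=\sum_{u\in S}w(u)$.

A path may consist of a single node. For $v\notin Y$, a *fan from $Y$ to $v$* is a family of paths from $Y$ to $v$ that are disjoint except at $v$, each meeting $Y$ only in its first node. Its size is the number of paths. We use Menger's theorem and its augmenting form (Perfect, 1968).

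- **(M1)** The largest size of a fan from $Y$ to $v$ equals $\min\{|\partial P| : v\in P\subseteq V\setminus Y\}$.
- **(M2)** If a fan from $Y$ to $v$ is not largest, then there is a fan from $Y$ to $v$ with one more path, whose first nodes include all the previous first nodes.

These fans, and an inclusion-minimal minimizer in (M1), can be found in polynomial time by maximum flow.

### 2.2 Threat Model and Timing

We use the $f$-total Byzantine model with $f\ge1$. An unknown set $F$ with $|F|\le f$ is adversarial, and the other nodes are *normal*. Adversarial nodes know everything, may collude, and may send arbitrary and different messages on their outgoing edges. In particular, they may forge path information. A path is *fault-free* if all its nodes, including its ends, are normal.

Every normal node knows $G$ and $f$. Time is discrete. Each node starts at some time in $[0,\tau]$ and can count the steps since its start. A message between normal neighbors arrives within $\tau$ steps. The integer $\tau$ is unknown to the nodes. The *synchronous* case is $\tau=0$, where a message arrives in the step in which it is sent. A step is then also called a round.

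### 2.3 Resilient Asymptotic Consensus and Its Cost

**Definition 1.** Each node $v$ has a real state $x_v$. The normal nodes reach *resilient asymptotic consensus* if the following hold for all initial states and all adversaries.

1. *Safety:* the normal states always lie between the smallest and the largest normal initial state.
2. *Agreement:* the normal states converge to a common limit.

The *cost* of a procedure is the total communication and computation of the normal nodes, not counting idle steps. Sending, comparing or averaging state values has unit cost. Remark 1 converts this to bits. Malformed and surplus messages are ignored.

## 3 Graphs That Tolerate Byzantine Nodes

### 3.1 The Tight Graph Condition

**Definition 2.** The graph $G$ is *$f$-resilient* if, for every $F$ with $|F|\le f$ and all disjoint nonempty $S_1,S_2\subseteq V\setminus F$,
$$\max\{|\partial S_1\setminus F|,\ |\partial S_2\setminus F|\}\ge f+1 .$$

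This is the condition of Tseng and Vaidya (2015), called 3-reach by Sakavalas et al. (2020). By (M1) in $G-F$, it is equivalent to $(f+1)$-strict robustness with $n-1$ hops under the $f$-total model. It therefore follows from $(f+1)$-strict robustness with any number of hops. A $g$-resilient graph is $f$-resilient for all $f\le g$.

The next facts are essentially due to Tseng and Vaidya. We include the short proofs.

**Lemma 1.** Let $G$ be $g$-resilient with $g\ge1$.

(a) Every node has at least $2g+1$ in-neighbors.

(b) Let $a_1,a_2\ge0$ be integers with $a_1+a_2\le g$. There are no disjoint nonempty sets $S_1,S_2$ with $|\partial S_i|\le g+a_i$ for $i=1,2$.

(c) Let $|F|\le g$, and let $A_1,A_2$ be disjoint sets with union $V\setminus F$. For some $i$, every node of $A_{3-i}$ has a fan of size $g+1$ from $A_i$ in $G-F$.

*Proof.* (a) Suppose that $v$ has $d\le2g$ in-neighbors. Let $F$ consist of $\max\{0,d-g\}$ of them. Then $\{v\}$ and the nonempty set $V\setminus(F\cup\{v\})$ violate Definition 2.

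(b) Suppose that such sets exist. Choose $F_i\subseteq\partial S_i$ with $|F_i|\le a_i$ and $|\partial S_i\setminus F_i|\le g$, and let $F=F_1\cup F_2$. If $S_i\subseteq F$, then $S_i\subseteq F_{3-i}$, so its nodes have fewer than $a_{3-i}+g+a_i\le2g$ in-neighbors. This contradicts (a). Hence $S_1\setminus F$ and $S_2\setminus F$ are nonempty, and they violate Definition 2.

(c) Otherwise, (M1) gives nonempty subsets of both $A_1$ and $A_2$ with at most $g$ in-neighbors in $G-F$. ∎

In the rest of Section 3 and in Section 4, $G$ is $f$-resilient.

### 3.2 Thin Sets

A set $S$ is *$k$-thin* if it is nonempty and $|\partial S|\le k$. By (M1), one can find a $k$-thin subset of a given set, or decide that none exists, in polynomial time. The next lemma is an uncrossing argument of the kind used in source location problems (e.g., Bárász et al., 2005).

**Lemma 2.** Let $0\le k\le2f$ and $H\subseteq V$. Let $Z\subseteq H$ be inclusion-minimal among the sets that meet every $k$-thin subset of $H$. Then
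$$|\partial S|+|S\cap Z|\ge k+1\quad\text{for all nonempty } S\subseteq H. \tag{1}$$
Moreover, one can find at least $|Z|/(k+1)$ disjoint $k$-thin subsets of $H$ in polynomial time.

*Proof.* Denote the left side of (1) by $h(S)$. It is submodular, since $|S\cup\partial S|$ is a coverage function and differs from $h(S)$ by a modular one. If $S\subseteq Z$, then $h(S)=|S\cup\partial S|\ge k+1$ by Lemma 1(a). Otherwise $S\setminus Z$ is nonempty and not $k$-thin, so $h(S)\ge|\partial(S\setminus Z)|\ge k+1$.

Call a nonempty $S\subseteq H$ tight if $h(S)=k+1$. By minimality, each $z\in Z$ lies in a $k$-thin subset of $H$ that meets $Z$ only in $z$. This subset is tight. By (1) and submodularity, the union of two intersecting tight sets is tight. Merging intersecting sets therefore gives disjoint tight sets that cover $Z$. Each contains between $1$ and $k+1$ nodes of $Z$, so each is $k$-thin and there are at least $|Z|/(k+1)$ of them. ∎

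From now on, *thin* means $2f$-thin. For $B\subseteq V$, let $\nu(B)$ be the least size of a set that meets every thin subset of $B$. Clearly, $\nu$ is monotone, and
$$\nu(P)+\nu(Q)\le\nu(B)\quad\text{for disjoint } P,Q\subseteq B. \tag{2}$$

We also use a theorem of Edmonds and Rota (Oxley, 2011, Section 11.1). It states that if $\rho$ is an integer-valued, nondecreasing, submodular set function, then the sets $I$ satisfying $|S|\le\rho(S)$ for all nonempty $S\subseteq I$ are the independent sets of a matroid.

Take $\rho(S)=|S\cup\partial S|-(2f+1)$. The independent sets are then the sets with no thin subset, and $\nu(B)$ is $|B|$ minus the rank of $B$. Thus $\nu$ can be computed greedily in polynomial time. Extending a maximal independent subset of $H$ to one of $B$, and taking its complement in $B$, gives the following property.

- **(N)** For $H\subseteq B$, some $Z\subseteq B$ meets every thin subset of $B$ and satisfies $|Z|=\nu(B)$ and $|Z\cap H|=\nu(H)$.

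### 3.3 Disjoint Forks

In this subsection, the directed graph is arbitrary, and $v,z$ are distinct nodes without outgoing edges. For a fan $\alpha$, let $V(\alpha)$ be the set of its nodes other than its destination.

A *fork system* $(X,\alpha,\beta)$ consists of a set $X$ avoiding $v$ and $z$, a fan $\alpha$ from $X$ to $v$, and a fan $\beta$ from $X$ to $z$. Both fans have size $|X|$, and $V(\alpha)\cap V(\beta)=X$. The two paths that start at one node of $X$ form a *fork*. Thus a node other than $v$ and $z$ lies on at most one fork.

**Lemma 3.** One can find in polynomial time a fork system $(X,\alpha,\beta)$ and disjoint sets $P\ni v$ and $Q\ni z$ such that
$$|\partial P|=|\partial Q|=|X|,\qquad P\cap V(\beta)=\emptyset,\qquad Q\cap V(\alpha)=\emptyset .$$

*Proof.* Start with the empty system, and write $k=|X|$.

*Stage 1.* The fan $\alpha$ is also a fan from $V(\beta)$ to $v$. Suppose that it is not a largest one. By (M2), there is a fan $\alpha'$ from $V(\beta)$ to $v$ whose first nodes are $X\cup\{y\}$, with $y\in V(\beta)\setminus X$. Let $x$ be the first node of the path of $\beta$ through $y$. We make the following *exchange*:

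- replace $x$ by $y$ in $X$;
- shorten that path of $\beta$ so that it starts at $y$;
- replace $\alpha$ by $\alpha'$ without its path from $x$.

Since $\alpha'$ meets $V(\beta)$ only in its first nodes, the result is a fork system of size $k$. It has smaller $V(\beta)$. Repeat until $\alpha$ is a largest fan from $V(\beta)$ to $v$.

By (M1), there is a set $P\ni v$ that avoids $V(\beta)$ and has $|\partial P|=k$. Choose it inclusion-minimal. Then
$$|\partial P'|>k\quad\text{whenever } v\in P'\subsetneq P. \tag{3}$$
In particular $z\notin P$, because $z$ has no outgoing edges.

The $k$ paths of $\alpha$ start outside $P$ and end in $P$. Hence:

$(*)$ Each path of $\alpha$ contains exactly one node of $\partial P$, and each node of $\partial P$ lies on one of them. The path is outside $P$ up to this node and inside $P$ afterwards.

*Stage 2.* We keep $P$ fixed and maintain $P\cap V(\beta)=\emptyset$, so that $(*)$ remains true. Let $Y=(V(\alpha)\cup P)\setminus\{v\}$. Then $\beta$ is a fan from $Y$ to $z$.

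If it is a largest one, let $Q$ be an inclusion-minimal minimizer in (M1). It avoids $Y$. It also avoids $v$, which has no outgoing edges. We are then done.

Otherwise, (M2) gives a fan $\beta'$ from $Y$ to $z$ whose first nodes are $X\cup\{y\}$, with $y\in Y\setminus X$. There are two cases.

*Case 1: $y\notin P$.* Then $y\in V(\alpha)$. Make the exchange with the roles of the two fans reversed. This makes $V(\alpha)$ smaller. The new fan to $z$ still avoids $P$, since $\beta'$ meets $Y$ only in $X\cup\{y\}$. Repeat Stage 2.

*Case 2: $y\in P$.* We claim that there is a fan of size $k+1$ from $\partial P\cup\{y\}$ to $v$. If not, (M1) gives $P'\ni v$ that avoids $\partial P\cup\{y\}$ and has $|\partial P'|\le k$. Since $P'$ avoids $\partial P$, we have $\partial(P\cap P')\subseteq\partial P'$. As $y\in P\setminus P'$, this contradicts (3).

The claimed fan lies in $P\cup\partial P$. Prepend the initial parts of $\alpha$ given by $(*)$. This yields a fan $\alpha'$ of size $k+1$ from $X\cup\{y\}$ to $v$ with $V(\alpha')\subseteq Y$. Hence $(X\cup\{y\},\alpha',\beta')$ is a fork system of size $k+1$. Return to Stage 1.

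The size increases at most $n$ times, and each stage makes at most $n$ exchanges. Thus the procedure ends in polynomial time. ∎

Property $(*)$ holds for the final system, and so does its counterpart for $\beta$ and $Q$. The exchanges resemble the rerouting in the linkage theorem of Pym (1969) and its stable matching interpretation (Fleiner, 2003). Fractional packings of forks underlie the linear programming relaxation of the node double cut problem studied by Bérczi et al. (2016).

## 4 Construction of the Relay Tables

The *relay tables* consist of a set of paths, called *routes*, and a set of fans of size $2f+1$, called *test fans*. Given $F$, a normal node is a *speaker* if it reaches every normal node by a concatenation of at most seven fault-free routes. A node need not know whether it is a speaker.

**Definition 3.** The tables are *valid* if the following holds for every $F$ with $|F|\le f$ and every nonempty set $L$ of normal nodes that contains no speaker. Some test fan ends in $L$ and has at least $f+1$ fault-free paths that start outside $L$.

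Throughout, let
$$T=nf^4+1,\qquad \nu_0=8(f+1)(2f+1),\qquad D=\lfloor\log_{4/3}\nu_0\rfloor+1 .$$
Note that $D=O(\log(f+1))$.

**Proposition 1.**

(a) If $G$ is $f$-resilient, valid tables can be constructed deterministically in time $(f+1)^Dn^{O(1)}$.

(b) Let $G$ be $g$-resilient for a given $g\ge f$, and let $\gamma=1-f/(g+1)$. A randomized construction takes time $\gamma^{-D}n^{O(1)}$ and gives valid tables with probability at least $1-2^{-n}$.

The proof occupies this section. In case (a), we set $g=f$.

### 4.1 A Weight Rule

The following rule is used both here and in the consensus algorithm. Start with the vector $w_1=0$. Given a set $S_j\subseteq V$, let
$$w_{j+1}(u)=\begin{cases}w_j(u)+f,&u\in S_j,\\ \max\{0,\,w_j(u)-1\},&u\notin S_j.\end{cases} \tag{4}$$
Call $S$ *light for $w$* if $(f+1)\,w(S)\le w(V)$. The next proof is the quadratic potential argument of Blackwell (1956).

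**Lemma 4.** Suppose that $S_j$ is light for $w_j$ for $j=1,\dots,T$. Then every $F$ with $|F|\le f$ is disjoint from some $S_j$. Moreover, all weights are integers in $[0,fT]$.

*Proof.* The last statement is immediate. Let the vector $d_j$ equal $f$ on $S_j$ and $-1$ elsewhere. Lightness says that $\langle w_j,d_j\rangle\le0$. Hence
$$\|w_{j+1}\|^2\le\|w_j+d_j\|^2\le\|w_j\|^2+nf^2 ,$$
and so $\|w_{T+1}\|^2\le Tnf^2$.

If $F$ meets every $S_j$, then some node $u$ lies in at least $T/f$ of these sets. Then $w_{T+1}(u)\ge\sum_j d_j(u)\ge T/f$. The two bounds give $T\le nf^4$, a contradiction. ∎

### 4.2 Existence of a Hub

**Lemma 5.** One can construct in polynomial time a set of routes with the following property. For every $F$ with $|F|\le f$, some normal node $r$ reaches every normal node by at most four fault-free routes.

We call such a node $r$ a *hub* for $F$.

*Proof.* We first ensure that any two normal nodes $v,z$ have a common ancestor. Add two nodes $v^*,z^*$ without outgoing edges, with in-neighbors $\{v\}\cup\partial\{v\}$ and $\{z\}\cup\partial\{z\}$, respectively. Apply Lemma 3 to $v^*,z^*$.

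Suppose that $|X|\le f$. Then $P\setminus\{v^*\}$ and $Q\setminus\{z^*\}$ are nonempty by Lemma 1(a). They are disjoint $f$-thin sets of $G$, contrary to Lemma 1(b). Thus there are at least $f+1$ forks, and one of them avoids $F$.

Replace $v^*,z^*$ by $v,z$ in all forks, shorten the resulting walks to paths, and make these routes. Do this for all pairs. Any two normal nodes are now reached from a single node, each by at most one fault-free route.

Next let $k=\lfloor3f/2\rfloor$, and take $Z$ as in Lemma 2 with $H=V$. By Lemma 1(b) with $f$ in place of $g$, no two $k$-thin sets are disjoint. So $|Z|\le k+1$, and (1) with $S=V$ gives $|Z|=k+1$. By (1) and (M1), every node $v$ has paths from all nodes of $Z$ that are disjoint except at $v$. If $v\in Z$, one of these paths is trivial. Make all of them routes.

Say that $v$ *hears* $u\in Z$ if its path from $u$ is fault-free. Every normal node hears at least $k+1-f>|Z|/3$ nodes of $Z$. By averaging, for any set of normal nodes, some normal node of $Z$ is heard by at least a third of the set.

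Apply this three times, starting with $Z\setminus F$ and each time removing the nodes that hear the chosen node. We obtain normal nodes $u_1,u_2,u_3$ such that at most $\frac8{27}|Z|<|Z|/3$ nodes of $Z\setminus F$ hear none of them. Hence every normal node hears a node that hears some $u_i$.

Finally, let $s$ be a common ancestor of $u_1,u_2$, and let $r$ be one of $s,u_3$. ∎

For a thin set $C$ and a node $r$, we fix $g+1$ *exit paths* from $C$ to $r$. If $r\in C$, they are copies of the trivial path $r$. Otherwise, they form a fan from $C$ to $r$. Such a fan exists, since otherwise (M1) gives a $g$-thin set disjoint from the $2g$-thin set $C$, contrary to Lemma 1(b). If $r$ is normal, at least $g+1-f$ exit paths are fault-free.

### 4.3 Splitting a Set at a Pivot

Let $B\subseteq V$ with $\nu(B)\ge1$. For each unordered pair of distinct nodes $v,z\in B$, apply Lemma 3 to the subgraph induced by $B$, with the outgoing edges of $v$ and $z$ deleted. Denote the resulting disjoint subsets of $B$ by $P(v,z)\ni v$ and $P(z,v)\ni z$.

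Say that $z$ *absorbs* $v$ if $\nu(P(v,z))\le\nu(B)/2$. By (2), in every pair at least one node absorbs the other.

To *split $B$ at the pivot $z\in B$*, list the nodes $v_1,\dots,v_p$ absorbed by $z$, and put $P_i=P(v_i,z)$. The ordered *children* of $B$ are
$$B_i=P_i\setminus(P_1\cup\dots\cup P_{i-1})\quad(i\le p),\qquad B_{p+1}=B\setminus(\{z\}\cup P_1\cup\dots\cup P_p).$$
They partition $B\setminus\{z\}$, and empty children are discarded.

Let $H(B)$ be the set of pivots for which $\nu(B_{p+1})\le\frac34\nu(B)$. For such a pivot, every child $B_i$ satisfies $\nu(B_i)\le\frac34\nu(B)$. The next lemma shows that there are many such pivots. A similar tournament argument is used for cut trees by Abboud et al. (2020).

**Lemma 6.** It holds that $\nu(H(B))>\nu(B)/2$.

*Proof.* Take $Z$ from (N) with $H=H(B)$, and let $Y=Z\setminus H(B)$. It suffices to show that $|Y|<\nu(B)/2$, and we may assume that $Y\neq\emptyset$.

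Some $z\in Y$ absorbs at least $(|Y|-1)/2$ other nodes of $Y$. In the split at $z$, neither $z$ nor these nodes lie in $B_{p+1}$. Since $z\notin H(B)$,
$$\tfrac34\nu(B)<\nu(B_{p+1})\le|Z\cap B_{p+1}|\le\nu(B)-\tfrac12(|Y|+1).$$
Thus $|Y|<\nu(B)/2$. ∎

### 4.4 Partition Trees

Fix a nonnegative weight vector $w$, a node $r$, and a sequence $c\in\{1,\dots,g+1\}^D$. We build a tree of sets, called *cells*, starting with the root cell $V$. Ties are broken by a fixed rule. A cell $B$ is treated according to $\nu(B)$.

**Large cells: $\nu(B)\ge\nu_0$.** By Lemmas 2 and 6, we can find more than $\nu(B)/(4f+2)$ disjoint thin subsets of $H(B)$. Replace each by a source strongly connected component of its induced subgraph, which is again thin. Let $C$ be the one of least weight, so that
$$w(C)\le\frac{4f+2}{\nu(B)}\,w(B). \tag{5}$$
Split $B$ at the first node $z$ of $C$ in a fixed order of $V$. Add as routes the exit paths from $C$ to $r$, and paths inside $C$ from $z$ to the first node of each exit path.

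**Small cells: $1\le\nu(B)<\nu_0$.** By Lemma 6, we can find a thin set $C\subseteq H(B)$. Suppose that $B$ is the $d$th small cell on its branch. Then $1\le\nu(B)<\nu_0(3/4)^{d-1}$, so $d\le D$. Add as a route the exit path from $C$ to $r$ with index $c_d$, and split $B$ at its first node.

**Leaves: $\nu(B)=0$.** These cells are not split.

The pivots are distinct and lie in no leaf, and the leaves are disjoint. Hence the tree has at most $n$ cells.

*Feeders.* For each cell $B$ and each $y\in\partial B$, we define a path $\alpha_y$ ending at $y$, called its *feeder*, and a set $K_y$ that contains all nodes of $\alpha_y$. They depend on $B$ and satisfy
$$\text{the sets } K_y,\ y\in\partial B,\ \text{are pairwise disjoint and disjoint from } B. \tag{6}$$
For $B=V$, there is nothing to define. Let $B_i$ be a child in the split of $B$ at $z$, and let $y\in\partial B_i$. There are three types.

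1. If $y\notin B$, then $y\in\partial B$. Keep $\alpha_y$ and $K_y$ from $B$.
2. If $i\le p$ and $y\in B\setminus(P_i\cup\{z\})$, then $y$ is an in-neighbor of $P_i$ in the graph used to define $P_i$. By $(*)$, it lies on the path to $v_i$ of exactly one fork, and different nodes $y$ lie on different forks. Let $\alpha_y$ be this path up to $y$. Let $\beta_y$ be the path to $z$ of the same fork, and add it as a route. Let $K_y$ consist of the nodes of $\alpha_y$ and $\beta_y$ other than $z$.
3. Otherwise, $y=z$ or $y$ lies in an earlier child. Let $\alpha_y$ be the trivial path $y$, and let $K_y=\{y\}$.

Sets of the same type are pairwise disjoint. Sets of type 1 lie outside $B$, and the others lie inside $B$. When $i\le p$, sets of type 2 lie outside $P_i\cup\{z\}$, and sets of type 3 lie inside it. None meets $B_i$. Thus (6) is preserved.

*Test fans.* Let $B$ be a leaf and let $v\in B$. Since $B$ has no thin subset, (M1) gives a fan of size $2f+1$ from $V\setminus B$ to $v$. Each of its paths starts at some $y\in\partial B$ and continues inside $B$. Prepend $\alpha_y$ to it. By (6), the result is again a fan to $v$. Add it as a test fan.

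### 4.5 Proof of Proposition 1

*Choice of the trees.* The large cells and their sets $C$ depend on $w$, but not on $r$ or $c$. Let $S(w)$ be the union of these sets $C$. The large cells containing a given node form a chain, along which $\nu$ is at least $\nu_0$ and is multiplied by at most $3/4$ at each step. Hence (5) gives
$$w(S(w))\le\sum_{u\in V}w(u)\sum_{\text{large }B\ni u}\frac{4f+2}{\nu(B)}\le\frac{4(4f+2)}{\nu_0}\,w(V)=\frac{w(V)}{f+1}.$$
So $S(w)$ is light for $w$. Generate $w_1,\dots,w_T$ by (4) with $S_j=S(w_j)$.

In case (a), let $\Sigma=\{1,\dots,f+1\}^D$. In case (b), let $\Sigma$ consist of $\lceil3n\gamma^{-D}\rceil$ independent uniform elements of $\{1,\dots,g+1\}^D$. The tables consist of the routes of Lemma 5, together with the routes and test fans of all trees $(w_j,r,c)$ with $j\le T$, $r\in V$ and $c\in\Sigma$. Each tree takes polynomial time, which gives the time bounds.

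*Validity.* Fix $F$ and a nonempty set $L$ of normal nodes. Fix a hub $r$ for $F$. By Lemma 4, fix $j$ with $S(w_j)\cap F=\emptyset$.

In the tree $(w_j,r,c)$, descend from $V$, always moving to the first child that meets $L$. Stop at a leaf, or when no child meets $L$. Call $c$ *successful* if the selected exit path is fault-free at every small cell visited.

The $d$th small cell visited depends only on $c_1,\dots,c_{d-1}$, and at least $g+1-f$ values of $c_d$ select a fault-free path there. So a uniform $c$ is successful with probability at least $\big(\tfrac{g+1-f}{g+1}\big)^D$. In case (a), $\Sigma$ therefore contains a successful sequence. In case (b), there are at most $3^n$ pairs $(F,L)$, so the probability that some pair has no successful sequence in $\Sigma$ is at most $3^ne^{-3n}\le2^{-n}$.

Now let $c\in\Sigma$ be successful, and suppose that $L$ contains no speaker. We claim that the pivot of every visited cell reaches $r$ by at most two fault-free routes. For a small cell, this holds by success. For a large cell, the set $C$ avoids $F$ and one of its exit paths is fault-free, which gives the claim.

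These pivots are thus speakers, and they are not in $L$. Consequently, some child always meets $L$, and the descent ends at a leaf.

We show by induction that every visited cell $B$ satisfies
$$y\in\partial B\ \text{ and }\ K_y\cap F=\emptyset\quad\Longrightarrow\quad\alpha_y\text{ starts outside }L. \tag{7}$$

- For type 1, this is the induction hypothesis.
- For type 2, the route $\beta_y$ is fault-free, since the pivot is normal. The common first node of $\alpha_y$ and $\beta_y$ then reaches every normal node by at most $1+2+4$ fault-free routes. It is a speaker, so it is not in $L$.
- For type 3, $y$ is the pivot or lies in an earlier child. In both cases $y\notin L$.

Take $v\in L$ in the final leaf, and consider its test fan. For each of the $2f+1$ paths, take its nodes other than $v$ together with the corresponding set $K_y$. By (6), these $2f+1$ sets are pairwise disjoint. At least $f+1$ of them avoid $F$. The corresponding paths are fault-free, and they start outside $L$ by (7). ∎

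## 5 Synchronous Byzantine Consensus

### 5.1 The Algorithm

All normal nodes hold the same valid tables. A *relay walk* is a concatenation of at most seven routes. A message sent along a relay walk or a test fan path is labeled by that walk or path, and it advances one edge per round. In each round, a node accepts at most one message per label, and only from the prescribed predecessor. Thus forgeries cannot increase the load beyond one message per label and round.

Algorithm 1 lets each node raise its value without exceeding the largest normal state. As in Dolev (1982) and Maurer et al. (2014), a relayed value carries the set of nodes through which it has passed. Requesting light paths under changing weights follows the pattern of fractional flow algorithms (e.g., Garg and Könemann, 2007).

**Algorithm 1: $\mathrm{MAX}(x)$.** Each node $v$ has the input $x_v$ and its own weight vector $w^v$, initially zero.

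**Step 1.** For $j=1,\dots,T$, every node $v$ does the following.

(a) *Request ($7n$ rounds).* Send $w^v$ along every relay walk starting at $v$. Let $W_v$ consist of $w^v$ and all vectors in $\{0,\dots,fT\}^V$ that arrive on relay walks ending at $v$.

(b) *Relay ($n$ rounds).* For each $w\in W_v$, keep a new list of records $(a,S)$, where $a$ is a value and $S\subseteq V$. It initially contains only $(x_v,\emptyset)$. In each round:

- send the list, labeled by $w$, to all out-neighbors;
- for each record $(a,S)$ in the list for $w$ received from an in-neighbor $u$, add $(a,S\cup\{u\})$;
- among the records with the same weight $w(S)$, retain only one with the largest value.

(c) *Selection.* From the list for $w^v$, select a record $(a_j,S_j)$ of largest value among those whose set is light for $w^v$. A record of weight zero is always available. Update $w^v$ by (4).

After these $T$ iterations, set $U_v=\min_j a_j$.

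**Step 2.** Repeat the following $n$ times, using $n$ rounds each time. The first node $s$ of each test fan path sends $U_s$ along it. For each test fan ending at $v$, node $v$ takes the $(f+1)$th largest value received, counting missing values as $-\infty$. If this exceeds $U_v$, it becomes the new $U_v$.

**Output** $U_v$.

The consensus algorithm proceeds in *epochs*. It uses the midpoint of propagated extremes, as Charron-Bost et al. (2016) do in networks without Byzantine nodes.

**Algorithm 2: one epoch.** Compute $\overline x=\mathrm{MAX}(x)$ and $\underline x=-\mathrm{MAX}(-x)$ in parallel. Each node $v$ then sets
$$x_v\leftarrow\tfrac12(\underline x_v+\overline x_v).$$

An epoch has $R=8nT+n^2=O(n^2f^4)$ rounds.

### 5.2 Consensus Analysis

**Lemma 7.** Let $M$ be the largest normal input of Algorithm 1. Then $x_v\le U_v\le M$ for every normal node $v$, even if any of the messages are lost.

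*Proof.* The record of weight zero at $v$ always has value at least $x_v$. Hence $a_j\ge x_v$ for all $j$, and $U_v\ge x_v$.

We claim that if a normal node holds a record $(a,S)$ with $S\cap F=\emptyset$, then $a$ is a normal input. This holds for the initial records. Any other record has the form $(a,S'\cup\{u\})$, where $(a,S')$ was received from $u$. If its set avoids $F$, then $u$ is normal and held $(a,S')$ in an earlier round. The claim follows by induction.

The sets selected by $v$ satisfy the hypothesis of Lemma 4, whatever messages it receives. So some $S_j$ avoids $F$, and $U_v\le a_j\le M$ after Step 1.

In Step 2, the $f+1$ largest values of a test fan belong to paths that are disjoint except at $v$. One of these paths is fault-free, so its value is at most $M$. Thus $U_v\le M$ is preserved. ∎

**Lemma 8.** Suppose that no message between normal nodes is lost. Let $A$ be a set of normal nodes with inputs at least $\theta$, such that every other normal node has a fan of size $f+1$ from $A$ in $G-F$. Then every normal node outputs $U_v\ge\theta$.

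*Proof.* For nodes of $A$, the bound holds after Step 1 by the proof of Lemma 7. Let $v\notin A$ be a speaker. Fix an iteration $j$ of Step 1, and let $w=w^v$. Every normal node $u$ has $w\in W_u$.

The $f+1$ paths of the fan from $A$ to $v$ are disjoint apart from $v$. So one of them, say $u_0,\dots,u_q=v$, has $\{u_0,\dots,u_{q-1}\}$ light for $w$. By induction on $i$, after $i$ rounds of Step 1(b), node $u_i$ holds a record for $w$ with value at least $\theta$ and weight at most $w(u_0)+\dots+w(u_{i-1})$. Here we use that a record is dropped only in favor of one with the same weight and no smaller value.

Hence $a_j\ge\theta$ for every $j$. Thus every speaker $v$ has $U_v\ge\theta$ after Step 1.

At the start of any repetition of Step 2, let $L$ be the set of normal nodes $v$ with $U_v<\theta$. It contains no speaker. If $L\neq\emptyset$, then by Definition 3 some node of $L$ receives $f+1$ values of at least $\theta$ in one test fan. It leaves $L$ for good. After $n$ repetitions, $L$ is empty. ∎

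**Proposition 2.** In a synchronous network, a deterministic algorithm for resilient asymptotic consensus exists if and only if $G$ is $f$-resilient. With valid tables of size $N$, each epoch of Algorithm 2 keeps the normal states within their previous range, reduces the length of this range by at least half, and costs $(nN)^{O(1)}$.

*Proof.* (Necessity) This is the standard indistinguishability argument (Fischer et al., 1986; Tseng and Vaidya, 2015). Let $F,S_1,S_2$ violate Definition 2, and put $X_i=\partial S_i\setminus F$. Consider three executions.

- In $E_1$, the adversary set is $X_1$ and all initial states are $0$.
- In $E_2$, the adversary set is $X_2$ and all initial states are $1$.
- In $E_0$, the adversary set is $F$, and the initial states are $0$ on $S_1$ and $1$ elsewhere.

Define them together, round by round. In $E_0$, the nodes of $F$ send to $S_i$ what they send in $E_i$. In $E_i$, the nodes of $X_i$ send to $S_i$ what they send in $E_0$. By induction, the nodes of $S_i$ cannot distinguish $E_0$ from $E_i$. Safety then keeps $S_1$ at $0$ and $S_2$ at $1$ in $E_0$, so agreement fails.

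(Sufficiency) Valid tables exist by Proposition 1(a). Let $[\mu,M]$ be the range of the normal states before an epoch. By Lemma 7, every normal node $v$ satisfies
$$\mu\le\underline x_v\le x_v\le\overline x_v\le M. \tag{8}$$

Suppose that $\overline x_v<\theta<\underline x_z$ for some normal nodes $v,z$ and some $\theta$. Let $A_1$ be the set of normal nodes with states at least $\theta$, and let $A_2$ consist of the other normal nodes. Apply Lemma 1(c) with $f$ in place of $g$. If it holds for $A_1$, then Lemma 8 gives $\overline x_v\ge\theta$. If it holds for $A_2$, then Lemma 8 applied to $-x$ gives $\underline x_z\le\theta$. Both are contradictions.

Hence the intervals $[\underline x_v,\overline x_v]$ of the normal nodes have a common point $\xi$. By (8), all new normal states lie in
$$\left[\frac{\mu+\xi}2,\ \frac{\xi+M}2\right]\subseteq[\mu,M].$$
This interval has length $(M-\mu)/2$. Safety and agreement follow.

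(Cost) There are at most $(N+1)^7$ relay walks, and each adds at most one vector to one set $W_v$. A list has at most $nfT+1$ records, and a node reads at most one list per vector and in-neighbor in each round. Since $f<n$, the number of rounds and the size of each list are polynomial in $n$. ∎

## 6 Asynchronous Byzantine Consensus

### 6.1 Consensus Analysis

We now allow unknown delays and start times. By Lemma 7, a message that comes too late does not harm safety. We may therefore use rounds of growing length, as in Dwork et al. (1988). The *asynchronous algorithm* runs Algorithm 2 as follows.

1. In epoch $e=1,2,\dots$, each round lasts $e$ steps by the node's own count.
2. Messages carry their epoch and round numbers. They are sent at the beginning of the round and processed at its end.
3. A node stores messages for its current and next rounds, and discards all others.

No node ever waits for a message. Let $\Delta_e$ be the length of the range of the states that the normal nodes hold after completing $e$ epochs. The following is the main result of this paper.

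**Theorem 1.** Consider a directed graph $G$ known to all normal nodes, under the $f$-total Byzantine model. Suppose that delays and start times are bounded by an unknown $\tau$, and that nodes can count time steps. Resilient asymptotic consensus can be achieved deterministically if and only if $G$ is $f$-resilient. In this case, the asynchronous algorithm with valid tables achieves it, with
$$\Delta_e\le2^{\,2\tau-e}\Delta_0\qquad\text{for all }e\ge2\tau .$$
Moreover, the following cost bounds hold with absolute constants.

(a) Valid tables can be constructed deterministically. Their construction and each epoch cost
$$(f+1)^{O(\log(f+1))}\,n^{O(1)} .$$

(b) Suppose that $G$ is $g$-resilient for a given $g\ge f$, and let $\gamma=1-f/(g+1)$. Tables drawn at random in advance, and given to all nodes, are valid with probability at least $1-2^{-n}$. Their construction and each epoch cost
$$(1/\gamma)^{O(\log(f+1))}\,n^{O(1)} .$$
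This is polynomial in $n$ whenever $\gamma$ is bounded away from zero.

*Proof.* Necessity follows from Proposition 2, since all delays and start times may be zero.

For sufficiency, each epoch is an execution of Algorithm 2 in which some messages may be lost. By Lemma 7, (8) holds in every epoch. Thus the ranges of the normal states after successive epochs are nested, which proves safety.

Let $e>2\tau$, and consider a round of epoch $e$ that begins at local count $t$. A normal node sends its messages for this round at a time in $[t,t+\tau]$. They arrive at a time in $[t,t+2\tau]$, when the receiver's count is in $[t-\tau,t+2\tau]$. The round lasts $e>2\tau$ steps, and the preceding round, if any, lasts at least $e-1\ge\tau$ steps. So every such message is stored and is processed in the correct round.

Hence no message between normal nodes is lost in epoch $e$, and Proposition 2 gives $\Delta_e\le\Delta_{e-1}/2$. This proves the rate. The nested ranges shrink to a point, which proves agreement.

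The cost bounds follow from Propositions 1 and 2, since $D=O(\log(f+1))$. ∎

Validity of the tables is a property that covers all fault sets at once. In case (b), the adversary may therefore see the tables before choosing $F$.

**Remark 1.** For $0<\varepsilon<\Delta_0$, the error is at most $\varepsilon$ after $e^*=2\tau+\lceil\log_2(\Delta_0/\varepsilon)\rceil$ epochs. All normal nodes complete these by time $\tau+Re^*(e^*+1)/2$. If upper bounds on $\tau$ and $\Delta_0$ are known, the nodes can compute a sufficient number of epochs and then stop.

Suppose also that the initial states are integers in a known interval $[0,2^b]$. In epoch $e$, the nodes may then discard every value that is not a multiple of $2^{1-e}$ of absolute value at most $2^b$, since no normal node sends such a value. Each value has $O(b+e)$ bits. Thus the bounds of Theorem 1 also hold in bits, up to a factor polynomial in $b+e$.

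### 6.2 Comparison with Conventional Methods

*Graph conditions and cost.* Under the $f$-total model, Theorem 1 covers every graph that is $(f+1)$-strictly robust with $l$ hops, for any $l$. Its cost does not depend on $l$, and no minimum message cover is computed. The bound in Theorem 1(a) is at most $n^{O(\log n)}$ for every $f$, and it is polynomial for $f\le2^{O(\sqrt{\log n})}$. In contrast, enumerating fault sets is polynomial only for bounded $f$, and it is exponential when $f$ is proportional to $n$.

*Assumptions.* The conventional methods retain some advantages. For small $l$, the MW-MSR algorithm needs only local knowledge of the graph. It also covers the $f$-local model and uses no step counters. The algorithm of Sakavalas et al. (2020) terminates with no timing assumption, and that of Tseng and Vaidya (2015) reaches exact consensus. Theorem 1 makes none of these claims. Furthermore, the constants in our exponents are large and have not been optimized, so the theorem is a statement about complexity rather than a design for small networks.

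## 7 Conclusion

We have shown that optimal resilience for approximate Byzantine consensus does not require exponential cost in directed networks of known topology, under synchrony or under bounded delays with step counters. The cost is quasi-polynomial in the number of faults and polynomial in the network size. With any constant margin in resilience and randomly drawn tables, it is polynomial in both. The only superpolynomial factor comes from guessing one of $f+1$ exit paths at each of $O(\log(f+1))$ levels of the partition. It remains open whether this factor can be removed, and whether similar bounds hold for exact consensus or for unbounded delays.

## References

Abboud, A., Krauthgamer, R., and Trabelsi, O. (2020). Cut-equivalent trees are optimal for min-cut queries. *Proc. IEEE FOCS*.

Bárász, M., Becker, J., and Frank, A. (2005). An algorithm for source location in directed graphs. *Operations Research Letters*, 33.

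Bérczi, K., Chandrasekaran, K., Király, T., Lee, E., and Xu, C. (2016). Global and fixed-terminal cuts in digraphs. arXiv:1612.00156.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6.

Charron-Bost, B., Függer, M., and Nowak, T. (2016). Fast, robust, quantizable approximate consensus. *Proc. ICALP*.

Dolev, D. (1982). The Byzantine generals strike again. *Journal of Algorithms*, 3.

Dolev, D., Lynch, N. A., Pinter, S. S., Stark, E. W., and Weihl, W. E. (1986). Reaching approximate agreement in the presence of faults. *Journal of the ACM*, 33.

Dwork, C., Lynch, N., and Stockmeyer, L. (1988). Consensus in the presence of partial synchrony. *Journal of the ACM*, 35.

Fischer, M. J., Lynch, N. A., and Merritt, M. (1986). Easy impossibility proofs for distributed consensus problems. *Distributed Computing*, 1.

Fleiner, T. (2003). A fixed-point approach to stable matchings and some applications. *Mathematics of Operations Research*, 28.

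Garg, N., and Könemann, J. (2007). Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*, 37.

LeBlanc, H. J., Zhang, H., Koutsoukos, X., and Sundaram, S. (2013). Resilient asymptotic consensus in robust networks. *IEEE Journal on Selected Areas in Communications*, 31.

Maurer, A., Tixeuil, S., and Défago, X. (2014). Reliable communication in a dynamic network in the presence of Byzantine faults. arXiv:1402.0121.

Oxley, J. (2011). *Matroid Theory*, 2nd edition. Oxford University Press.

Perfect, H. (1968). Applications of Menger's graph theorem. *Journal of Mathematical Analysis and Applications*, 22.

Pym, J. S. (1969). The linking of sets in graphs. *Journal of the London Mathematical Society*, 44.

Sakavalas, D., Tseng, L., and Vaidya, N. H. (2020). Asynchronous Byzantine approximate consensus in directed networks. *Proc. ACM PODC*. arXiv:2004.09054.

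Su, L., and Vaidya, N. H. (2017). Reaching approximate Byzantine consensus with multi-hop communication. *Information and Computation*, 255. arXiv:1411.5282.

Tseng, L., and Vaidya, N. H. (2015). Fault-tolerant consensus in directed graphs. *Proc. ACM PODC*. See also arXiv:1208.5075.

Vaidya, N. H., and Tseng, L. (2026). Byzantine consensus in directed graphs with message authentication. arXiv:2605.11309.

Vaidya, N. H., Tseng, L., and Liang, G. (2012). Iterative approximate Byzantine consensus in arbitrary directed graphs. *Proc. ACM PODC*.

Yuan, L., and Ishii, H. (2024). Asynchronous approximate Byzantine consensus: A multi-hop relay method and tight graph conditions. arXiv:2403.07640.
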